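\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\pmb{1}}
\newcommand{\vc}{\pmb{c}}
\newcommand{\lc}{\underline{\pmb{c}}}
\newcommand{\vd}{\pmb{d}}
\newcommand{\vdelta}{\pmb{\delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Approximating the Best Data-Driven Budgeted Uncertainty Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Replacing $N$ observed cost scenarios by a budgeted uncertainty set makes many robust problems tractable. Fairbrother, Goerigk and Zeng measure the resulting loss by a geometric guarantee. We ask how close a polynomial-time algorithm can get to the best guarantee that the given data admit. Let $L=\ln N/\ln\ln N$. We show that a single linear program constructs a budgeted set within a factor $(\frac12+o(1))L$ of the best one, and that the constant $\frac12$ cannot be improved unless $\mathrm{P}=\mathrm{NP}$. Evaluating a given set has approximation threshold $L$. Estimating the best guarantee also has threshold $L$, unless NP has slightly superpolynomial algorithms. Finding a good set is therefore easier, by a factor of exactly two, than telling how good it is. We also show that fixing the budget at $\Gamma=1$ costs a factor of $(1+o(1))L$ in the worst case, and that the decision version of the construction problem is coNP-hard.
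\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\X\subseteq\R^n_+$ be the feasible set of a problem with a linear objective over the items $[n]=\{1,\ldots,n\}$. Suppose that cost vectors $\cU=\{\vc^1,\ldots,\vc^N\}\subseteq\R^n_+$ have been observed. Protecting against all of them leads to the min-max problem
\[ \min_{\pmb{x}\in\X}\max_{\vc\in\cU}\ \vc^\top\pmb{x}, \]
which is hard for most combinatorial sets $\X$. The budgeted sets of Bertsimas and Sim \cite{BS03} behave much better. Writing $\circ$ for the componentwise product, they have the form
\[ B(\lc,\vd,\Gamma)=\{\lc+\vd\circ\vdelta:\vdelta\in\Delta_\Gamma\},\qquad
\Delta_\Gamma=\Big\{\vdelta\in[0,1]^n:\sum_{i\in[n]}\delta_i\le\Gamma\Big\}, \]
with $\lc,\vd\in\R^n_+$ and $\Gamma\ge0$. For binary $\X$, the min-max problem over such a set reduces to $O(n)$ nominal problems.

Fairbrother, Goerigk and Zeng \cite{FGZ26} recently proposed to fit a budgeted set to $\cU$ by minimizing an approximation guarantee that holds for all $\X$ at once. They give an exact method for very small instances and several heuristics. Two of these, the Outer and the Inner Heuristic, always achieve a guarantee of at most $N$.

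Such a bound does not say whether the data would have allowed something better. For example, take $n=2(N-1)$ items. Let one scenario be the incidence vector $\one_F$ of a set $F$ of $N-1$ items, and let the others be the unit vectors of the remaining items. The two heuristics then have guarantees $N-1$ and $N$, while $B(\one_F,\one-\one_F,1)$ has guarantee at most $2$. This leads to the question we study: How close to the best budgeted set \emph{for the data at hand} can we get in polynomial time, and do we need to know how good a set is in order to find it?

\subsection{Literature}

The guarantee used in \cite{FGZ26} comes from work on scenario reduction \cite{GH19,GK23,FGK24}. A related comparison of an uncertainty set with a dominating simplex appears in \cite{BEG20}. It is shown in \cite{FGZ26} that evaluating the guarantee exactly is NP-hard, and it is left open whether the construction problem belongs to NP. We are not aware of earlier results on approximating the best guarantee, other than what follows from absolute bounds such as the bound $N$ above.

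More is known about evaluation, as its hard part is a max-min fractional covering problem with $N$ columns. Feige, Jain, Mahdian and Mirrokni \cite{FJMM07} proved hardness of approximation of order $\log N/\log\log N$ for this problem, under a subexponential-time hardness assumption for 3SAT. El Housni and Goyal \cite{EG21} obtained an upper bound of the same order by strengthening a structural result of Gupta, Nagarajan and Ravi \cite{GNR14}. Our Lemma~\ref{lem:heavy} is a version of their Lemma~3.3 with a free parameter, and it follows their idea of rounding a dual solution at random. For evaluation, we add the exact leading constant and weaken the assumption to $\mathrm{P}\ne\mathrm{NP}$.

Our reductions use several known techniques. Agreement tests on projection games come from the hardness proofs for set cover \cite{Feige98,Mos15,DS14}. The symmetry of 3-colorings was used in a similar way for the domatic number \cite{FHKS02}. We also use multiplicative weights (see \cite{AHK12}) and the pruning of a self-reduction tree, as in the study of membership comparable sets \cite{BKS95,Ogi95}. Finally, Feige and Jozeph \cite{FJ15} give problems where estimating the optimal value is easier than finding a good solution. Our separation goes in the opposite direction, which is possible because the objective function is itself hard to compute.

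\subsection{Our approach and contributions}

For a budgeted set $\cU'$, let $\alpha$ and $\beta$ be the smallest numbers such that
\begin{enumerate}[label=(\roman*)]
\item every $\vc'\in\cU'$ satisfies $\vc'\le\alpha\vc$ for some $\vc\in\mathrm{conv}(\cU)$, and
\item every $\vc\in\cU$ satisfies $\vc\le\beta\vc'$ for some $\vc'\in\cU'$.
\end{enumerate}
The \emph{guarantee} of $\cU'$ is $\rho(\cU')=\alpha\beta$, and it is infinite if one of the two numbers does not exist. A min-max optimal solution for $\cU'$ is a $\rho(\cU')$-approximation for $\cU$, whatever $\X$ is \cite{FGK24}. We use two facts from \cite{FGZ26}: scaling $\cU'$ does not change its guarantee, and $\beta$ can be calculated in polynomial time. Let $\rho^*$ be the infimum of $\rho(\cU')$ over all budgeted sets.

An algorithm \emph{estimates} a quantity $q$ within a factor $R$ if it returns a number in $[q,Rq]$. It \emph{constructs} a set within a factor $R$ if it returns a budgeted set with guarantee at most $R\rho^*$. We write
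\[ L=\frac{\ln N}{\ln\ln N}. \]
All ratios refer to sufficiently large $N$ and do not depend on $n$. Our results are as follows, where $\varepsilon>0$ is any constant and $\nu$ denotes input length.

\begin{center}
\begin{tabular}{llll}
\hline
Task & Achievable & Not achievable & unless\\
\hline
Estimate $\rho(\cU')$ & $(1+o(1))L$ & $(1-\varepsilon)L$ & $\mathrm{P}=\mathrm{NP}$\\
Estimate $\rho^*$ & $(1+o(1))L$ & $(1-\varepsilon)L$ & $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$\\
Construct a set & $(\frac12+o(1))L$ & $(\frac12-\varepsilon)L$ & $\mathrm{P}=\mathrm{NP}$\\
\hline
\end{tabular}
\end{center}

The last row is our main result. The starting point is that large deviations can be absorbed cheaply into the lower bound $\lc$. This gives the factor $L$. To gain another factor of two, we compare our set directly with the unknown best set, without calculating the guarantee of either.

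In Section~\ref{sec:eval}, we treat the evaluation problem and introduce the instances used in all hardness proofs. In Section~\ref{sec:lp}, we present the linear program and determine the price of fixing $\Gamma=1$. We prove the lower bound for estimating $\rho^*$ in Section~\ref{sec:value}, where we also show that the decision problem is not in NP unless $\mathrm{NP}=\mathrm{coNP}$. The lower bound for construction follows in Section~\ref{sec:search}, and Section~\ref{sec:conclusions} lists open questions.

\section{Evaluating budgeted sets}\label{sec:eval}

Items that have cost zero in every scenario can be deleted. Rescaling a coordinate maps budgeted sets to budgeted sets and preserves $\alpha$ and $\beta$. We thus assume throughout that $\max_j c^j_i=1$ for all $i\in[n]$. For $\pmb{z}\in\R^n_+$, define
\begin{equation}\label{eq:norm}
\begin{aligned}
\|\pmb{z}\| &=\min\Big\{\sum_{j\in[N]}\lambda_j:\ \pmb{\lambda}\ge\pmb{0},\ \sum_{j\in[N]}\lambda_j\vc^j\ge\pmb{z}\Big\}\\
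&=\max\big\{\pmb{z}^\top\pmb{x}:\ \pmb{x}\ge\pmb{0},\ \pmb{x}^\top\vc^j\le1\ \forall j\in[N]\big\}.
\end{aligned}
\end{equation}
This function is monotone, positively homogeneous and subadditive. It satisfies $\max_i z_i\le\|\pmb{z}\|\le\sum_i z_i$. For the set $B(\lc,\vd,\Gamma)$, we have
\[ \alpha=\max_{\vdelta\in\Delta_\Gamma}\|\lc+\vd\circ\vdelta\|. \]

\subsection{Approximating $\alpha$}

We first show that all items with a large deviation can be covered simultaneously at moderate cost.

\begin{lemma}\label{lem:heavy}
Consider a set $B(\lc,\vd,\Gamma)$ with $\alpha>0$. Let $\eta\ge1$ and $H=\{i:\Gamma d_i>\eta\alpha\}$. Then $\|\vd\circ\one_H\|\le(6N^{1/\eta}-1)\alpha$.
\end{lemma}
\begin{proof}
Let $M=\|\vd\circ\one_H\|$, and assume $M>\alpha$, as there is nothing to show otherwise. Then $\Gamma>1$, because $\Gamma\le1$ would give $\Gamma d_i\le\alpha$ for all $i$ and thus $H=\emptyset$. Let $\pmb{x}$ be a maximizer in \eqref{eq:norm}, so that the weights $d_ix_i$, $i\in H$, sum to $M$. Any $S\subseteq H$ with $|S|\le\Gamma$ has weight at most $\|\vd\circ\one_S\|\le\alpha$.

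We draw $\lceil\Gamma\rceil\le2\Gamma$ items from $H$ without replacement, each time with probability proportional to weight. Before every draw, the remaining weight is at least $M-\alpha>0$. Let $\tau=\eta\alpha/\Gamma$. Set $y_i=\tau/d_i\le1$ for the drawn items and $y_i=0$ for all others. Some $\vdelta\in\Delta_\Gamma$ has sum $\Gamma$ on the drawn items, and so $\pmb{y}^\top(\vd\circ\vdelta)=\eta\alpha$. By the definition of $\alpha$, we therefore have $\max_j\pmb{y}^\top\vc^j\ge\eta$ for every outcome.

Now fix $j$. Each draw increases $\pmb{y}^\top\vc^j$ by an amount in $[0,1]$. Given the earlier draws, the expectation of this amount is at most
\[ \sum_{i\in H}\frac{d_ix_i}{M-\alpha}\cdot\frac{\tau c^j_i}{d_i}\le\frac{\tau}{M-\alpha}. \]
Let $q=eN^{1/\eta}$. Using $q^t\le1+(q-1)t$ for $t\in[0,1]$, we obtain
\[ e^\eta N=q^\eta\le\sum_{j\in[N]}\E\big[q^{\pmb{y}^\top\vc^j}\big]\le N\exp\Big(\frac{2(q-1)\eta\alpha}{M-\alpha}\Big). \]
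Hence $M\le(2q-1)\alpha$, and the claim follows from $2e<6$.
\end{proof}

We apply the lemma with $\eta=tL$ for constant $t$. In this case,
\begin{equation}\label{eq:root}
N^{1/\eta}=(\ln N)^{1/t}.
\end{equation}

\begin{theorem}\label{th:evalupper}
The value $\alpha$, and hence the guarantee of a given budgeted set, can be estimated within a factor $(1+o(1))L$ in polynomial time.
\end{theorem}
\begin{proof}
The cases $\Gamma=0$ and $\alpha=0$ are trivial. For $\tau\ge0$, subadditivity gives
\[ \alpha\le A(\tau):=\|\lc\|+\|\vd\circ\one_{\{i:d_i>\tau\}}\|+\Gamma\tau. \]
The minimum of $A$ is attained in $\{0,d_1,\ldots,d_n\}$, so it can be found by linear programming. By Lemma~\ref{lem:heavy}, we have $A(\eta\alpha/\Gamma)\le(6N^{1/\eta}+\eta)\alpha$. For $\eta=(1+\varepsilon)L$ with any fixed $\varepsilon>0$, we have $N^{1/\eta}=o(L)$ by \eqref{eq:root}.
\end{proof}

\subsection{A family of hard instances}\label{sec:instances}

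A \emph{projection game} consists of a bipartite multigraph, a set $\Sigma$ of labels, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of the left end to the label of the right end. The \emph{value} of the game is the largest fraction of edges that a labeling satisfies. We use the following result, which builds on \cite{MR10}.

\begin{theorem}[{\cite[Corollary~1.4]{DS14}}]\label{th:ds}
For every constant $a>0$, there is a polynomial-time algorithm that maps a Boolean formula, padded to length $\nu$, to a projection game with at most $\nu^{O(1)}$ edges and labels. The value of the game is $1$ if the formula is satisfiable, and at most $(\ln\nu)^{-a}$ otherwise.
\end{theorem}

Let $k$ be a large integer, let $2\le D\le k^3$, and set $m=k^3$. We call a game a \emph{yes-game} if its value is $1$, and a \emph{no-game} if its value is at most $k^{-14}$. Our construction takes games $G_1,\ldots,G_m$, each of one of these two kinds. Each has at most $s$ edges, and they share a label set $\Sigma$ with $|\Sigma|\le s$ (unused labels can be added). We set
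\[ r=ks|\Sigma|\qquad\text{and}\qquad\ell=mr. \]
The first step is to bring all games into a common form, in which a random test compares labels at $D$ out of $\ell$ positions.

\begin{lemma}\label{lem:tests}
In time polynomial in $\ell$, we can construct a probability space $\Omega$ with at most $\ell^8$ points and, for all $b\in[m]$ and $p\in[D]$, a random index $u_{bp}\in[\ell]$ and a random map $\pi_{bp}:\Sigma\to\Sigma\sqcup[D]$ on $\Omega$, such that the following holds for each $b$.
\begin{enumerate}[label=(\alph*)]
\item The indices $u_{b1},\ldots,u_{bD}$ are always distinct, and each is uniform on $[\ell]$.
\item Each index in $[\ell]$ is associated with a left vertex of $G_b$. If $f:[\ell]\to\Sigma$ is induced in this way by a labeling that satisfies all edges, then at every point of $\Omega$, the value $\pi_{bp}(f(u_{bp}))$ is the same for all $p$.
\item If $G_b$ is a no-game, then for all $f,f':[\ell]\to\Sigma$ and $p\ne p'$,
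\[ \Pr\big[\pi_{bp}(f(u_{bp}))=\pi_{bp'}(f'(u_{bp'}))\big]\le2Dk^{-14}. \]
\end{enumerate}
\end{lemma}
\begin{proof}
We duplicate the edges of $G_b$ as evenly as possible until there are exactly $\ell$. This at most doubles the value. Each edge now has at least $\lfloor\ell/s\rfloor\ge D$ copies. We identify the edges with $[\ell]$ and associate each with its left end. We also number the edges at every vertex, starting from zero.

Draw $(z_1,\ldots,z_4)$ uniformly from $[0,1)^4$, using the same draw for all $b$. Let $v$ be the right end of edge $1+\lfloor z_1\ell\rfloor$, and let $g$ be its degree. Let $e_p$ be the edge at $v$ with number $(\lfloor z_2g\rfloor+p\lfloor z_3g\rfloor)\bmod g$. Let $v_p$ be the left end of $e_p$, and let $g_p$ be its degree. We define $u_{bp}$ as the edge at $v_p$ with number $(\lfloor z_4g_p\rfloor+p)\bmod g_p$. We define $\pi_{bp}$ as $\pi_{e_p}$, extended by the value $p\in[D]$ wherever it is undefined. The fractions with denominator at most $\ell$ cut $[0,1)$ into at most $\ell^2$ intervals, and all choices depend only on the intervals that contain $z_1,\ldots,z_4$. This defines $\Omega$.

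Both $e_p$ and $u_{bp}$ are uniformly distributed edges. For $p\ne p'$, the edges $u_{bp}$ and $u_{bp'}$ have different left ends, or else different numbers because $g_p\ge D$. This proves (a). In (b), the common value is the label of $v$.

For (c), fix $z_4$. Then $f(u_{bp})=F(v_p)$ and $f'(u_{bp'})=F'(v_{p'})$ for two labelings $F,F'$ of the left vertices. The event in (c) requires that both original maps are defined on these labels. Suppose first that $e_p$ and $e_{p'}$ were independent given $v$. The probability would then be at most the value of the game: label the left side by $F$, and label each right vertex by projecting $F'$ along a random edge. In fact, a congruence $(p-p')y\equiv y_0\pmod g$ has fewer than $D$ solutions $y$ modulo $g$. Given $v$, the pair $(e_p,e_{p'})$ thus takes each value with probability at most $D/g^2$. We lose at most a factor $D$ against the independent case.
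\end{proof}

We now define the data. The items are the triples in $[m]\times[\ell]\times[r]$, so $n=\ell^2$. The items with first coordinate $b$ form \emph{block} $b$, and the $\ell$ items with second coordinate $u$ form \emph{row} $u$. The $r$ items that lie in both form \emph{slot} $(b,u)$. The data depend on a \emph{marking}, which gives each item a label from $\Sigma$ such that every label occurs in every slot.

Fix $\omega\in\Omega$. For $p\in[D]$, \emph{port} $p$ is the union of the slots $(b,u_{bp})$ over $b\in[m]$. The ports are disjoint and contain $\ell$ items each. An item with label $\sigma$ in slot $(b,u_{bp})$ receives the \emph{color} $(b,\pi_{bp}(\sigma))$. The items of one color in one port form a \emph{cell}. Each cell lies in one slot, so it has at most $r\le\ell/(2k)$ items.

There are at most $\ell^2$ possible colors. By \cite{NSS95}, we can construct in time $2^{O(k)}\ell^{O(1)}$ a family $\mathcal{H}$ of $2^{O(k)}\log\ell$ maps from the colors to $[k]$ such that every set of at most $k$ colors is mapped injectively by some $h\in\mathcal{H}$. Fix $h\in\mathcal{H}$. For each port and each $t\in[k]$, we greedily pack the cells of this port whose color is mapped to $t$ into \emph{pieces of type $t$}. Each piece has at most $\ell/k$ items, and all but the last have more than $\ell/(2k)$ items. If there is no such cell, we use one empty piece.

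The set $\cU$ consists of the incidence vectors of
\begin{itemize}
\item all rows, and
\item for all $\omega\in\Omega$ and $h\in\mathcal{H}$, all unions of $k$ pieces that use one piece of each type.
\end{itemize}
We call a set $T$ of items \emph{consistent} if there are $b$ and a map $f$ as in Lemma~\ref{lem:tests}(b) such that $T$ lies in block $b$, contains at most one item of each slot $(b,u)$, and this item has label $f(u)$.

\begin{lemma}\label{lem:instance}
The following holds for every marking.
\begin{enumerate}[label=(\roman*)]
\item We have $N\ge\ell$ and $\ln N\le k\ln D+O(k+\ln s)$, and $\cU$ can be built in time $(sk^k)^{O(1)}$.
\item Every scenario contains at most $\ell$ items, and at most $kr$ items of any one block.
\item If $T$ is consistent, then $\|\one_T\|=|T|$.
\item If $\vdelta\in[0,1]^n$ is supported on blocks of no-games, then $\|\vdelta\|\le\frac1k\sum_i\delta_i+2\ell/D$.
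\end{enumerate}
\end{lemma}
\begin{proof}
(i) For fixed $\omega$ and $h$, each port has at most $2k+k$ pieces, so there are at most $3kD$ pieces in total. By the inequality of arithmetic and geometric means, they give at most $(3D)^k$ unions. Thus $\ell\le N\le\ell+\ell^8|\mathcal{H}|(3D)^k$, where $\ell\le k^4s^2$.

(ii) A row contains $r$ items of each block. A piece contains at most $\ell/k$ items, of which at most $r$ lie in any one block.

(iii) A row contains at most one item of $T$. For fixed $\omega$ and $h$, all items of $T$ that lie in ports have the same color, so only pieces of one type meet $T$. A piece lies in one port and thus contains at most one item of $T$. Hence $\pmb{x}=\one_T$ is feasible in \eqref{eq:norm}.

(iv) As $\vdelta$ is an average of the incidence vectors of its level sets, it suffices to consider $\vdelta=\one_T$. If $T$ has $k$ items in one row, we cover them by this row at cost one and remove them. So we may assume that $T$ has fewer than $k$ items in each row.

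For $\omega\in\Omega$, let $T_\omega$ be the part of $T$ that lies in ports. Consider the cells that meet $T$, and let $Y_\omega$ be the number of pairs of such cells with equal color. We select one cell of each color that occurs. By the choice of $\mathcal{H}$, any $k$ or fewer selected cells lie in a common scenario. At most $Y_\omega$ cells are not selected, and each lies in a row. Therefore,
\[ \|\one_{T_\omega}\|\le|T_\omega|/k+1+Y_\omega. \]
Two cells of equal color lie in the same block and in different ports. In each block, $k$ maps $[\ell]\to\Sigma$ suffice to list the labels that $T$ uses in each slot. Lemma~\ref{lem:tests}(c) thus gives
\[ \E[Y_\omega]\le m\binom D2k^2\cdot2Dk^{-14}\le1. \]
By Lemma~\ref{lem:tests}(a), we have $\E[\one_{T_\omega}]=(D/\ell)\one_T$. Convexity yields $(D/\ell)\|\one_T\|\le(D/\ell)|T|/k+2$, as claimed.
\end{proof}

We use the construction with $D=k^\kappa\lceil\ln k\rceil$, where $\kappa\in\{1,2\}$. For every $\varepsilon>0$, there is $\xi>0$ such that for all large $k$,
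\begin{equation}\label{eq:size}
\ln s\le\xi k\ln k\quad\Longrightarrow\quad L\le(\kappa+\varepsilon)k.
\end{equation}
Indeed, part (i) then gives $\ln N\le(\kappa+\varepsilon)k\ln k$, and $x/\ln x$ is increasing for $x\ge e$.

For formulas of length at most $\nu$, we take the games of Theorem~\ref{th:ds} with $a=14$ and set
\begin{equation}\label{eq:k}
k=\lceil C\ln\nu/\ln\ln\nu\rceil.
\end{equation}
For large $\nu$ we have $k\le\ln\nu$, so unsatisfiable formulas give no-games. Moreover, $k\ln k=(C+o(1))\ln\nu$. The construction therefore takes polynomial time for every constant $C$, and \eqref{eq:size} applies if $C$ is large enough.

\subsection{Hardness of evaluation}

We can now show that the constant in Theorem~\ref{th:evalupper} is best possible.

\begin{theorem}\label{th:evallower}
Let $0<\varepsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, the guarantee of a given budgeted set cannot be estimated within a factor $(1-\varepsilon)L$ in polynomial time, even for binary data, $\lc=\pmb{0}$ and $\vd=\one$.
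\end{theorem}
\begin{proof}
Given a formula, we use $m$ copies of its game, any marking, $k$ as in \eqref{eq:k}, and $D=k\lceil\ln k\rceil$. The set $B(\pmb{0},\one,\ell)$ has $\beta=1$ by Lemma~\ref{lem:instance}(ii). If the formula is satisfiable, there is a consistent set of size $\ell$, and $\alpha\ge\ell$. Otherwise, $\alpha\le\ell/k+2\ell/D=(1+o(1))\ell/k$. By \eqref{eq:size}, the estimate in this case is at most $(1-\varepsilon)(1+\varepsilon)(1+o(1))\ell<\ell$. The estimate thus decides satisfiability.
\end{proof}

\section{Optimizing budgeted sets}\label{sec:optimize}

By Theorem~\ref{th:evallower}, we cannot in general compare candidate sets by evaluating them. We now construct a set without any evaluation, and then show that the resulting ratio is optimal.

\subsection{A linear programming approach}\label{sec:lp}

We fix $\vd=\one$, which in the original units means $d_i=\max_jc^j_i$. We then minimize the budget, while the lower bound may only use a small multiple of it. For $K=\lceil\ln\ln N\rceil$, the model is
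\begin{align*}
\min\ &\Gamma\tag{Fit}\label{lp:fit}\\
\text{s.t. }&\lc=\sum_{j\in[N]}\lambda_j\vc^j\\
&K\sum_{j\in[N]}\lambda_j\le\Gamma\\
&\vc^j\le\lc+\vdelta^j&\forall j\in[N]\\
&\sum_{i\in[n]}\delta^j_i\le\Gamma&\forall j\in[N]\\
&\vdelta^j\in[0,1]^n,\ \lambda_j\ge0&\forall j\in[N]
\end{align*}
Let $\lc^{\mathrm{LP}}$ and $\Gamma^{\mathrm{LP}}$ belong to an optimal solution. We define
\[ \cU^{\mathrm{LP}}=B(\lc^{\mathrm{LP}},\one,\Gamma^{\mathrm{LP}})\qquad\text{and}\qquad\cU^1=B(\lc^{\mathrm{LP}},\Gamma^{\mathrm{LP}}\one,1). \]
The first set is the output of our algorithm. The second contains the first and has budget one. Both have $\beta\le1$, and $\|\lc^{\mathrm{LP}}\|\le\Gamma^{\mathrm{LP}}/K$. For any $\pmb{a}\in\R^n_+$, the minimizer $\pmb{\lambda}$ in \eqref{eq:norm} gives a feasible solution of \eqref{lp:fit} with $\lc\ge\pmb{a}$. This shows
\begin{equation}\label{eq:feasible}
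\Gamma^{\mathrm{LP}}\le\max\Big\{K\|\pmb{a}\|,\ \max_{j\in[N]}\sum_{i\in[n]}(c^j_i-a_i)_+\Big\}.
\end{equation}
Two choices of $\pmb{a}$ lead to the following bounds.

\begin{lemma}\label{lem:budget}
Let $\eta_1,\eta_2\ge1$ satisfy
\begin{equation}\label{eq:eta}
6KN^{1/\eta_1}\le\eta_1\qquad\text{and}\qquad K\big(\eta_2+6N^{1/\eta_2}\big)\le\eta_2^2.
\end{equation}
If $B(\lc,\vd,\Gamma)$ has finite guarantee $\rho$, then $\Gamma^{\mathrm{LP}}\le\eta_1\rho$ and $\Gamma^{\mathrm{LP}}\le\eta_2\max\{\Gamma,\rho\}$.
\end{lemma}
\begin{proof}
We scale the set so that $\beta=1$ and $\alpha=\rho$. Then $\|\lc\|\le\rho$, and for each $j$ there is $\vdelta^j\in\Delta_\Gamma$ with $\vc^j\le\lc+\vd\circ\vdelta^j$.

For the first bound, let $H=\{i:\Gamma d_i>\eta_1\rho\}$ and $\pmb{a}=\lc+\vd\circ\one_H$. Lemma~\ref{lem:heavy} gives $K\|\pmb{a}\|\le6KN^{1/\eta_1}\rho\le\eta_1\rho$. Furthermore,
\[ \sum_i(c^j_i-a_i)_+\le\sum_{i\notin H}d_i\delta^j_i\le\eta_1\rho. \]

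For the second bound, let $H=\{i:\Gamma d_i>\eta_2\rho\}$, $H'=\{i\in H:d_i>\eta_2\}$, and $\pmb{a}=\lc+\one_{H'}$. As $\one_{H'}\le(\vd\circ\one_H)/\eta_2$, Lemma~\ref{lem:heavy} gives
\[ K\|\pmb{a}\|\le K\big(1+6N^{1/\eta_2}/\eta_2\big)\rho\le\eta_2\rho. \]
For $i\in H'$, we have $c^j_i\le1\le a_i$. For $i\notin H'$, we have $\Gamma d_i\le\eta_2\max\{\Gamma,\rho\}$. Hence
\[ \sum_i(c^j_i-a_i)_+\le\sum_{i\notin H'}d_i\delta^j_i\le\eta_2\max\{\Gamma,\rho\}. \]
Both claims now follow from \eqref{eq:feasible}.
\end{proof}

The first condition in \eqref{eq:eta} compares $N^{1/\eta}$ with $\eta$, and the second compares it with $\eta^2$. This is where the factor of two in the next theorem comes from.

\begin{theorem}\label{th:upper}
The sets obtained from the linear program \eqref{lp:fit} satisfy
\[ \rho(\cU^{\mathrm{LP}})\le\big(\tfrac12+o(1)\big)L\rho^*
\qquad\text{and}\qquad
\rho^*\le\rho(\cU^1)\le\big(1+\tfrac1K\big)\Gamma^{\mathrm{LP}}\le(1+o(1))L\rho^*. \]
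In particular, $\rho^*$ can be estimated within a factor $(1+o(1))L$ in polynomial time.
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$. By \eqref{eq:root}, the values $\eta_1=(1+\varepsilon)L$ and $\eta_2=(\frac12+\varepsilon)L$ satisfy \eqref{eq:eta} for large $N$. As $\|\pmb{z}\|\le\sum_iz_i$, we have $\rho(\cU^1)\le\|\lc^{\mathrm{LP}}\|+\Gamma^{\mathrm{LP}}$. The second claim thus follows from the first bound of Lemma~\ref{lem:budget}.

For the first claim, take any set $B(\lc,\vd,\Gamma)$ with $\beta=1$ and $\alpha=\rho$. Every item has cost $1$ in some scenario, so $\lc+\vd\ge\one$. This implies $\vdelta\le\lc+\vd\circ\vdelta$, and hence $\|\vdelta\|\le\rho$, for all $\vdelta\in\Delta_\Gamma$. The bound $\|\vdelta\|\le\rho$ also holds for all $\vdelta\in\Delta_\rho$. If $\vdelta\in\Delta_{\Gamma^{\mathrm{LP}}}$, then $\vdelta/\eta_2$ lies in $\Delta_\Gamma$ or in $\Delta_\rho$ by Lemma~\ref{lem:budget}, so $\|\vdelta\|\le\eta_2\rho$. We conclude that
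\[ \rho(\cU^{\mathrm{LP}})\le\|\lc^{\mathrm{LP}}\|+\eta_2\rho\le(\eta_1/K+\eta_2)\rho. \]
It remains to take the infimum over $\rho$ and to note that $K\to\infty$ and that $\varepsilon$ was arbitrary.
\end{proof}

The theorem also shows that the freedom to choose $\Gamma$ is never worth more than a factor $(1+o(1))L$, however large $n$ is. This is tight, without any complexity assumption.

\begin{theorem}
There are data with arbitrarily large $N$ for which $\rho^*=1$, while every budgeted set with $\Gamma\le1$ has guarantee at least $(1-o(1))L$.
\end{theorem}
\begin{proof}
Let $n=k^2\lceil\ln k\rceil$, and let $\cU$ consist of all binary vectors with $k$ ones. Then $\ln N=(1+o(1))k\ln k$, so $L=(1+o(1))k$. The set $B(\pmb{0},\one,k)$ has guarantee $1$.

Consider a set with $\Gamma\le1$, $\beta=1$ and $\alpha=\rho\le k$. We have $\Gamma d_i\le\rho$ for all $i$, and $\sum_i\underline{c}_i\le k\|\lc\|\le k^2$. The $k$ smallest entries of $\lc$ thus sum to at most $k^3/n\le k/\ln k$. The scenario on these $k$ items is dominated by a point of the set, so $k\le k/\ln k+\rho$.
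\end{proof}

\subsection{Hardness of estimating the best guarantee}\label{sec:value}

We return to the instances of Section~\ref{sec:instances}. We now need lower bounds that apply to arbitrary $\lc$, $\vd$ and $\Gamma$. To this end, we give each item a price, which is proportional to the budget needed to raise its cost to one.

\begin{lemma}\label{lem:prices}
Consider a budgeted set with finite guarantee $\rho$ for an instance of Section~\ref{sec:instances}. There are prices $\theta_i\ge0$ with average at most $1$ such that, for every consistent set $T$ and every $t\ge1$,
\[ \sum_{i\in T}\theta_i\le t\ell\quad\Longrightarrow\quad\rho\ge|T|/t. \]
For a set with rational parameters, the prices can be calculated in polynomial time.
\end{lemma}
\begin{proof}
We scale the set so that $\beta=1$. Let $\hat\delta_i$ be the smallest number in $[0,1]$ with $\underline{c}_i+d_i\hat\delta_i\ge1$. As every row is a scenario, these numbers exist, and their sum over each row is at most $\Gamma$. Let $\theta_i=\ell\hat\delta_i/\Gamma$, or $\theta_i=0$ if $\Gamma=0$. The average price in each row is at most $1$. If $T$ has total price at most $t\ell$, then $\vdelta=(\hat{\vdelta}\circ\one_T)/t$ lies in $\Delta_\Gamma$, and $\lc+\vd\circ\vdelta\ge\one_T/t$. Lemma~\ref{lem:instance}(iii) gives $\rho=\alpha\ge|T|/t$.
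\end{proof}

If the items can be partitioned into consistent sets of size $\ell$, one of them has price at most $\ell$. We obtain such a partition from graph coloring, using two known results. First, there is $\varepsilon_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$-fraction of the edges monochromatic \cite{Pet94}. Second, if a projection game has value at most $1-\gamma$, then its $t$-fold product has value at most $(1-\gamma^2/16)^t$ (the parallel repetition theorem \cite{Raz98}, in the form of \cite[Corollary~1.2]{DS14}). In the product game, vertices, edges and labels are $t$-tuples, and the maps act coordinatewise.

\begin{theorem}\label{th:value}
Deciding whether there is a budgeted set with guarantee at most a given number is coNP-hard, and estimating $\rho^*$ within any constant factor is NP-hard. Furthermore, let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$, the value $\rho^*$ cannot be estimated within a factor $(1-\varepsilon)L$ in polynomial time.
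\end{theorem}
\begin{proof}
Take a graph of size $\nu$ from the gap problem above. We form a game whose left vertices are the edges of the graph, each labeled by one of its six proper colorings. The right vertices are the vertices of the graph. Each left vertex is joined to its two endpoints, and the maps read off their colors. The value is $1$ in the colorable case and at most $1-\varepsilon_0/2$ in the other. For some $t=O(\log k)$, the $t$-fold product is therefore a yes-game or a no-game, respectively. It has $|\Sigma|=6^t$, and we can take $s=\nu^{O(\log k)}$.

We use $m$ copies of this game and $D=k\lceil\ln k\rceil$. In each slot, we use each label exactly $r/|\Sigma|$ times. If the graph is not colorable, then $B(\pmb{0},\one,\ell)$ has guarantee at most $\ell/k+2\ell/D=(1+o(1))\ell/k$.

If the graph is colorable, we fix a proper coloring and permute its three colors separately in each of the $t$ coordinates. This gives $6^t$ labelings that satisfy all edges. At every left vertex, each label is used by exactly one of them. Hence the items can be partitioned into consistent sets of size $\ell$. For any budgeted set with finite guarantee, one of these has price at most $\ell$, and Lemma~\ref{lem:prices} gives $\rho^*\ge\ell$.

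For constant $k$, the reduction is polynomial, which proves the first two claims. For the last claim, let $k=\lceil C\ln\nu\rceil$. Then $\ln s=O(\ln\nu\ln k)$, where the hidden constant does not depend on $C$. So \eqref{eq:size} applies for large $C$, and an estimate distinguishes the two cases as in Theorem~\ref{th:evallower}. The running time is $(sk^k)^{O(1)}=\nu^{O(\log\log\nu)}$.
\end{proof}

\subsection{Hardness of construction}\label{sec:search}

Theorem~\ref{th:value} does not limit algorithms that return a set without stating its guarantee, as Theorem~\ref{th:upper} shows. We need instances on which the returned parameters themselves reveal information. We therefore place different games in the blocks and set $D=k^2\lceil\ln k\rceil$. If only one of them is a yes-game, there is a good set that treats its block differently from the others.

\begin{lemma}\label{lem:informed}
Let $D=k^2\lceil\ln k\rceil$, and let exactly one of $G_1,\ldots,G_m$ be a yes-game. Then $\rho^*\le(1+1/k+2/\ln k)\,\ell/k$ for every marking.
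\end{lemma}
\begin{proof}
Let $\lc=\pmb{0}$. Set $d_i=1$ in the block of the yes-game and $d_i=k$ elsewhere, and let $\Gamma=\ell/k+kr=\ell/k+\ell/k^2$. By Lemma~\ref{lem:instance}(ii), this set contains every scenario, so $\beta\le1$. We split any $\vdelta\in\Delta_\Gamma$ into its part $\vdelta'$ in the block of the yes-game and the remainder $\vdelta''$. By Lemma~\ref{lem:instance}(iv),
\[ \|\vd\circ\vdelta\|\le\|\vdelta'\|+k\|\vdelta''\|\le\sum_i\delta'_i+\sum_i\delta''_i+\frac{2k\ell}{D}\le\Gamma+\frac{2\ell}{k\ln k}.\qedhere \]
\end{proof}

A set with guarantee noticeably below $\ell$ must give high prices to all large consistent sets. It may do so by making the whole block of the yes-game expensive, or by singling out the correct labels within this block. In the second case, we can learn from the prices and use these labels more often in the next marking. Algorithm~\ref{alg:eliminate} repeats this step. It has a rational parameter $0<\gamma<1/4$ and calls a procedure $\mathcal{A}$ that returns budgeted sets with finite guarantee.

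\begin{algorithm}[htb]
\caption{Eliminating a game}\label{alg:eliminate}
\begin{algorithmic}[1]
\REQUIRE Games $G_1,\ldots,G_m$.
\STATE Set $\mu=\gamma^2/6$ and $R=\lceil18\gamma^{-3}\ln|\Sigma|\rceil$.
\STATE For every slot $(b,u)$, let $w_{bu}$ be the uniform distribution on $\Sigma$.
\REPEAT
\STATE Mark every slot $(b,u)$ so that each label $\sigma$ occurs at least $\lceil(r-|\Sigma|)w_{bu}(\sigma)\rceil$ times.\label{line:mark}
\STATE Apply $\mathcal{A}$ to the resulting data, and calculate the prices of Lemma~\ref{lem:prices}.
\STATE Choose a block $b$ with average price at most $1$.
\STATE For all $u$ and $\sigma$, let $\bar\theta_u(\sigma)$ be the minimum of $1/\gamma$ and the prices of the items with label $\sigma$ in slot $(b,u)$.
\STATE For all $u$, multiply each $w_{bu}(\sigma)$ by $1+\mu\bar\theta_u(\sigma)$ and normalize $w_{bu}$.
\UNTIL{block $b$ has been chosen more than $R$ times}
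\RETURN $b$
\end{algorithmic}
\end{algorithm}

The numbers in Line~\ref{line:mark} are at least one and sum to at most $r$, so such a marking exists. The algorithm stops after at most $mR+1$ iterations.

\begin{lemma}\label{lem:eliminate}
Let $k\ge4/\gamma$, and suppose that all sets returned by $\mathcal{A}$ during the run have guarantee at most $(1-2\gamma)\ell$. Then Algorithm~\ref{alg:eliminate} returns the index of a no-game.
\end{lemma}
\begin{proof}
Let $G_b$ be a yes-game, and fix $f$ as in Lemma~\ref{lem:tests}(b). Consider an iteration in which $b$ is chosen. The total price of block $b$ is at most $\ell r$, and $|\Sigma|\le r/k\le\gamma r/4$. Therefore,
\begin{equation}\label{eq:avg}
\sum_{u\in[\ell]}\sum_{\sigma\in\Sigma}w_{bu}(\sigma)\bar\theta_u(\sigma)\le\frac{\ell r}{r-|\Sigma|}\le(1+\gamma/3)\ell.
\end{equation}
We claim that, on the other hand,
\begin{equation}\label{eq:true}
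\sum_{u\in[\ell]}\bar\theta_u(f(u))\ge(1+\gamma)\ell.
\end{equation}
Suppose not. Then fewer than $\gamma(1+\gamma)\ell$ terms of this sum equal $1/\gamma$. For every other $u$, we take a cheapest item with label $f(u)$ in slot $(b,u)$. These items form a consistent set of size more than $\ell-\gamma(1+\gamma)\ell$ and price less than $(1+\gamma)\ell$. By Lemma~\ref{lem:prices}, the guarantee exceeds $(\frac1{1+\gamma}-\gamma)\ell>(1-2\gamma)\ell$, a contradiction.

Now consider $\Phi=\sum_u\ln w_{bu}(f(u))$. It starts at $-\ell\ln|\Sigma|$, is never positive, and changes only when $b$ is chosen. In that case, it changes by
\[ \sum_u\ln\big(1+\mu\bar\theta_u(f(u))\big)-\sum_u\ln\Big(1+\mu\sum_\sigma w_{bu}(\sigma)\bar\theta_u(\sigma)\Big). \]
For $0\le x\le\mu/\gamma=\gamma/6$, we have $(1-\gamma/6)x\le\ln(1+x)\le x$. By \eqref{eq:avg} and \eqref{eq:true}, the change is at least
\[ \mu\ell\big((1-\gamma/6)(1+\gamma)-(1+\gamma/3)\big)\ge\mu\ell\gamma/3=\gamma^3\ell/18. \]
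So $b$ is chosen at most $R$ times and is not returned.
\end{proof}

We can now show that the linear program \eqref{lp:fit} has the best possible ratio.

\begin{theorem}\label{th:search}
Let $0<\varepsilon<1/2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm constructs a budgeted set within a factor $(\frac12-\varepsilon)L$, even for binary data.
\end{theorem}
\begin{proof}
Let $\mathcal{A}$ be such an algorithm, where we may assume that $\varepsilon$ is rational. Consider $m$ formulas of length at most $\nu$. We build their games, choose $k$ as in \eqref{eq:k} and $D=k^2\lceil\ln k\rceil$, and run Algorithm~\ref{alg:eliminate} with $\gamma=\varepsilon/2$.

This takes polynomial time. Indeed, the inputs of $\mathcal{A}$ are binary, and their size is bounded by one polynomial for all markings. The prices thus have polynomial encoding length. So do the weights, which are normalized products of at most $R+1$ factors $1+\mu\bar\theta_u(\sigma)$.

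Suppose that exactly one of the formulas is satisfiable. By \eqref{eq:size} with $\kappa=2$ and by Lemma~\ref{lem:informed}, every set returned by $\mathcal{A}$ has guarantee at most
\[ \big(\tfrac12-\varepsilon\big)(2+\varepsilon)k\cdot(1+o(1))\frac{\ell}{k}\le(1-\varepsilon)\ell \]
for large $\nu$. By Lemma~\ref{lem:eliminate}, the returned index belongs to an unsatisfiable formula. If two or more formulas are satisfiable, then one of them remains whichever formula we delete. In every case, deleting the returned formula does not change whether the collection contains a satisfiable formula.

To decide a formula of length $\nu$, we maintain a list that initially contains only this formula. For each variable in turn, we replace every formula in the list by its two restrictions. Then, as long as the list has at least $m$ entries, we apply the deletion step to $m$ of them. The list never has more than $2m$ entries, and it contains a satisfiable formula if and only if the input is satisfiable. After the last variable, all entries are constants. This decides satisfiability in polynomial time.
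\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined how well the best budgeted uncertainty set for given data can be approximated in polynomial time. The threshold is $\frac12\ln N/\ln\ln N$, and it is attained by one linear program in which each deviation is the largest observed cost of its item. Evaluating a set and estimating the best guarantee both have twice this threshold.

These results are asymptotic and concern the guarantee that holds for all feasible sets at once. We have not tested model \eqref{lp:fit} computationally, and for moderate $N$ the lower-order terms in our bounds are not negligible. Two theoretical questions remain. The threshold for estimating $\rho^*$ rests on a stronger assumption than the other two, and it would be interesting to prove it from $\mathrm{P}\ne\mathrm{NP}$ alone. Furthermore, Theorem~\ref{th:value} places the decision problem outside NP unless $\mathrm{NP}=\mathrm{coNP}$, but we do not know whether it is $\Sigma_2^p$-hard.

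\end{document}
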